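# On the generalization error of long short-term memory models: a short proof from Hoeffding's lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alhajeri et al. (2023) stated a generalization error bound for long short-term memory (LSTM) networks with complexity term $\mathcal O(L_rd_y(\sqrt2+\sqrt t)\bar M/\sqrt m)$. We give a short proof of this bound for i.i.d. data sequences, bounded inputs and weights, zero initial states, and a Lipschitz loss with values in $[0,1]$. The proof consists of one induction over time and one inequality of the form $A\le c\sqrt A$. It needs no Rademacher complexity, contraction, peeling, bounded-difference inequality, or entropy integral. The constant in $\mathcal O(\cdot)$ is explicit and depends only on the input and hidden dimensions and, logarithmically, on a bound for the gate weights and inputs. Two examples show that neither the dimensions nor the gate bounds can be dropped from it. In particular, the bound is false with an absolute constant.

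*Keywords:* Generalization error; Long short-term memory; Recurrent neural networks; Machine learning

## 1. Introduction

A predictive controller built on a learned process model relies on that model being accurate on trajectories absent from the training data. Generalization error bounds quantify this accuracy. Wu et al. (2021) derived such a bound for recurrent neural networks (RNNs) with the peeling method of Golowich et al. (2018). Subsequently, Alhajeri et al. (2023, Theorem 2) stated a bound for the LSTM networks of Hochreiter and Schmidhuber (1997). Their derivation combines the Rademacher generalization theorem, vector contraction, peeling, and a sub-Gaussian estimate. It also contains an error: their Eq. (38) bounds $\mathbb E\sum_{i=1}^m|\epsilon_i|$ by $\sqrt m$ for random signs $\epsilon_i$, whereas this sum equals $m$.

Another approach is to use the Lipschitz dependence of a network on its weights. In the work closest to ours, Chen et al. (2019) combined this property with covering numbers, Dudley's entropy integral, and the Rademacher generalization theorem. They obtained a dimension-dependent LSTM bound for classification, with an additional logarithm of the sample size. Cheng et al. (2024) applied these tools to standard RNNs with general Lipschitz losses. More recently, Jebali et al. (2026) obtained the rate $m^{-1/2}$ for an LSTM-type architecture through Rademacher complexity and coverings, with a bound proportional to the Lipschitz constant in the weights.

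In this work, we prove the LSTM bound of Alhajeri et al. (2023) with every displayed factor and the confidence term unchanged. We take from Chen et al. (2019) the idea of estimating sensitivity to the weights, and replace the remaining machinery with an elementary observation. A Lipschitz family restricted to a small cube of parameters is a single function plus one half of another family of the same kind. The worst-case exponential moment of the estimation error is therefore at most a multiple of its own square root.

Section 2 fixes the notation, and Section 3 describes the model and assumptions. Section 4 contains the complete proof. Section 5, which the proof does not use, shows why the constant cannot be absolute.

## 2. Preliminaries

### 2.1. Notation

The Euclidean and maximum norms of a vector are $\|\cdot\|$ and $\|\cdot\|_\infty$. For a matrix, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_{1,\infty}$ is the largest $\ell_1$-norm of a row. The entrywise product is $\odot$, so that $\|a\odot b\|\le\|a\|_\infty\|b\|$. Activation functions act entrywise, and logarithms are natural.

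Given i.i.d. samples $s_1,\dots,s_m$ distributed as $s$, and a bounded measurable function $\phi$, we write

$$D(\phi)=\mathbb E[\phi(s)]-\frac1m\sum_{i=1}^m\phi(s_i).$$

### 2.2. Hoeffding's lemma

If $0\le X\le1$, then $\mathbb E e^{\lambda(\mathbb EX-X)}\le e^{\lambda^2/8}$ for all real $\lambda$ (Hoeffding, 1963). By independence and Markov's inequality, any fixed function $b$ with values in $[0,1]$ satisfies

$$\mathbb E e^{\lambda D(b)}\le e^{\lambda^2/(8m)},\qquad \mathbb P(D(b)>v)\le e^{-2mv^2}\quad(v>0).\tag{1}$$

This is the only concentration result that we import.

## 3. Long short-term memory networks

Starting from $\mathbf h_0=c_0=0\in\mathbb R^{d_h}$, the network maps inputs $\mathbf x_1,\dots,\mathbf x_t\in\mathbb R^{d_x}$ to a prediction $\hat{\mathbf y}_t\in\mathbb R^{d_y}$ as follows:

$$\begin{aligned}
q_j&=\sigma_q(W_q\mathbf x_j+U_q\mathbf h_{j-1}),\qquad q\in\{f,r,o\},\\
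\tilde c_j&=\tanh(W_c\mathbf x_j+U_c\mathbf h_{j-1}),\\
c_j&=f_j\odot c_{j-1}+r_j\odot\tilde c_j,\\
\mathbf h_j&=o_j\odot\tanh(c_j),\qquad\hat{\mathbf y}_t=\sigma_y(Z\mathbf h_t).
\end{aligned}\tag{2}$$

Here $f_j,r_j,o_j$ are the forget, input, and output gates. A sample $s$ consists of an input sequence and its target $\mathbf y_t$.

**Assumption 1.** The training and test samples are i.i.d., and $\|\mathbf x_j\|\le B_x$ for every $j$. Dependence within a sequence is unrestricted.

**Assumption 2.** $\|W_q\|_F\le B_{W_q}$ and $\|U_q\|_F\le B_{U_q}$ for $q\in\{f,r,o,c\}$, and $\|Z\|_{1,\infty}\le B_Z$.

**Assumption 3.** All activations are 1-Lipschitz, $\sigma_y(0)=0$, and $|\sigma_q|\le1$ for the three gates. Sigmoid gates are a special case.

**Assumption 4.** On the attainable predictions and targets, the loss $L(\hat{\mathbf y},\mathbf y)$ lies in $[0,1]$ and is $L_r$-Lipschitz in $\hat{\mathbf y}$ for the Euclidean norm.

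**Remark 1.** This is the setting of Alhajeri et al. (2023), with two tacit conventions made explicit. The zero initial state is used in their Eq. (35). The range $[0,1]$ is a hypothesis of Theorem 3.3 of Mohri et al. (2018), from which their confidence term is taken. For a loss in $[0,B]$, applying our result to $L/B$ multiplies that term by $B$ and changes nothing else.

Write each weight matrix as its norm bound times a matrix of norm at most one, and collect the entries of these normalized matrices in a vector $\theta$. Then $\theta$ ranges over a subset of $[-1,1]^p$, where $p=4d_h(d_x+d_h)+d_yd_h$. Define

$$\beta=1+B_{U_c},\qquad\mu_j=B_{W_c}B_x\sum_{k=0}^{j-1}\beta^k,\qquad\bar M=B_Z\mu_t=B_ZB_{W_c}B_x\frac{1-\beta^t}{1-\beta},$$

where the fraction means $t$ if $\beta=1$. The constant in the bound will depend only on

$$d=\max\{d_x,d_h\},\qquad G=\max_{q\in\{f,r,o\}}\max\{B_{W_q}B_x,\,B_{U_q}\}.$$

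## 4. Generalization error

### 4.1. General considerations

**Definition 1.** Let $g_\theta(s)=L(\hat{\mathbf y}_t,\mathbf y_t)$ be the loss of the network $\theta$ on the sample $s$. Its *generalization error* is $\mathbb E[g_\theta(s)]$.

**Definition 2.** Let $N\ge2$ be an integer. A family of measurable functions $(\phi_\theta)$, indexed by any nonempty subset of $[-1,1]^p$, is *$N$-regular* if, for all $s,\theta,\theta'$,

$$0\le\phi_\theta(s)\le1,\qquad|\phi_\theta(s)-\phi_{\theta'}(s)|\le\frac N4\|\theta-\theta'\|_\infty.$$

By Lipschitz continuity, all suprema and infima over parameters below can be taken over countable dense subsets, so they are measurable.

**Lemma 1.** For an $N$-regular family and $\delta\in(0,1)$, with probability at least $1-\delta/2$,

$$\sup_\theta D(\phi_\theta)\le2\sqrt{\frac{p\log N}{m}}+2\sqrt{\frac{\log(2/\delta)}{2m}}.\tag{3}$$

**Proof.** Fix $\lambda>0$, and let $A$ be the supremum of $\mathbb E\sup_\theta e^{\lambda D(\phi_\theta)}$ over *all* $N$-regular families. Since $|D(\phi_\theta)|\le1$, we have $0<A\le e^\lambda$.

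Take one such family and divide $[-1,1]^p$ into $N^p$ cubes of side $2/N$. For a cube with center $z$ whose set $Q$ of indices is nonempty, write

$$\phi_\theta=b+\tfrac12\psi_\theta\quad(\theta\in Q),\qquad b(s)=\inf_{\theta\in Q}\phi_\theta(s).$$

The values $\phi_\theta(s)$ vary by at most $1/2$ on $Q$, so $0\le\psi_\theta\le1$. In the new parameter $N(\theta-z)\in[-1,1]^p$, the family $\psi$ has Lipschitz constant at most $1/2\le N/4$. It is therefore $N$-regular. The Cauchy–Schwarz inequality and Eq. (1) give

$$\mathbb E\sup_{\theta\in Q}e^{\lambda D(\phi_\theta)}\le\Big(\mathbb Ee^{2\lambda D(b)}\Big)^{1/2}\Big(\mathbb E\sup_{\theta\in Q}e^{\lambda D(\psi_\theta)}\Big)^{1/2}\le e^{\lambda^2/(4m)}\sqrt A.$$

Summing over the cubes and taking the supremum over families yields

$$A\le N^pe^{\lambda^2/(4m)}\sqrt A,\qquad\text{and hence}\qquad A\le N^{2p}e^{\lambda^2/(2m)}.\tag{4}$$

Let $v$ be the right-hand side of Eq. (3). By Markov's inequality with $\lambda=mv$, the probability that Eq. (3) fails is at most $N^{2p}e^{-mv^2/2}\le\delta/2$. □

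**Remark 2.** Up to constants, Lemma 1 is a classical consequence of chaining (Dudley, 1967), and iterating the subdivision would reproduce a chain. Taking the worst case over all families closes the argument after one step. Absorbing the remainder in this way is modeled on the usual net estimate for the norm of a matrix (Vershynin, 2018, Lemma 4.4.1).

### 4.2. LSTM generalization bound

The next lemma is a variant of the size and sensitivity estimates of Chen et al. (2019). The recursion for the size of the cell state also appears in Alhajeri et al. (2023).

**Lemma 2.** Let Assumptions 1–3 hold, and set $K=2+2G(1+2\mu_t)$. The predictions of two networks $\theta,\theta'$ on the same input sequence satisfy

$$\|\hat{\mathbf y}_t\|_\infty\le B_Z\min\{1,\mu_t\},\qquad\|\hat{\mathbf y}_t-\hat{\mathbf y}'_t\|_\infty\le2\bar MdK^t\|\theta-\theta'\|_\infty.\tag{5}$$

**Proof.** The gates are bounded by one and $|\tanh z|\le|z|$, so induction gives

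$$\|\mathbf h_j\|\le\|c_j\|\le\|c_{j-1}\|+\|\tilde c_j\|\le\beta\mu_{j-1}+B_{W_c}B_x=\mu_j.\tag{6}$$

Together with $\|\mathbf h_t\|_\infty\le1$, this proves the first inequality.

Let $\Delta$ denote a difference between the two networks, and put $\varepsilon=d\|\theta-\theta'\|_\infty$. Each $W_q$ and $U_q$ has at most $d^2$ entries, and each row of $Z$ has at most $d$. Hence each weight matrix changes, in its norm from Assumption 2, by at most $\varepsilon$ times its bound.

We show by induction that $\|\Delta c_j\|$ and $\|\Delta\mathbf h_j\|$ are at most $\varepsilon K^j\mu_j$ for $j\le t$. Both vanish for $j=0$. Assume the claim for $j-1$, and let $\eta=\varepsilon K^{j-1}\ge\varepsilon$. For $q\in\{f,r,o,c\}$,

$$\|\Delta(W_q\mathbf x_j+U_q\mathbf h_{j-1})\|\le\eta\,(B_{W_q}B_x+2B_{U_q}\mu_{j-1}).$$

Thus each gate changes by at most $\gamma=\eta G(1+2\mu_t)$, and $\|\Delta c_{j-1}\|+\|\Delta\tilde c_j\|\le2\eta\mu_j$. Eqs. (2) and (6) now give

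$$\begin{aligned}
\|\Delta c_j\|&\le2\eta\mu_j+\gamma(\|c_{j-1}\|+\|\tilde c_j\|)\le(2\eta+\gamma)\mu_j,\\
\|\Delta\mathbf h_j\|&\le\|\Delta c_j\|+\gamma\|c_j\|\le(2\eta+2\gamma)\mu_j=\varepsilon K^j\mu_j,
\end{aligned}$$

which completes the induction. Finally, $\|\Delta\hat{\mathbf y}_t\|_\infty\le\varepsilon B_Z\mu_t+B_Z\varepsilon K^t\mu_t\le2\bar M\varepsilon K^t$. □

**Theorem 1** (cf. Theorem 2 of Alhajeri et al., 2023). Let Assumptions 1–4 hold for the network of Eq. (2), and set $\Gamma=10d(1+3G)$ and $C=12d\sqrt{\log\Gamma}$. For any $m,t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all networks $\theta$ simultaneously satisfy

$$\mathbb E[g_\theta(s)]\le\frac1m\sum_{i=1}^mg_\theta(s_i)+C\,L_rd_y\frac{(\sqrt2+\sqrt t)\bar M}{\sqrt m}+3\sqrt{\frac{\log(2/\delta)}{2m}}.\tag{7}$$

**Proof.** Let $\rho=2L_r\sqrt{d_y}\,\bar M$. If $\rho=0$, all $g_\theta$ coincide and Eq. (1) suffices. Otherwise, put $\kappa=\max\{1,\mu_t,\rho\}$ and write

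$$g_\theta=b+\frac\rho\kappa\,\phi_\theta,\qquad b(s)=\inf_\theta g_\theta(s)\in[0,1].$$

By Assumption 4 and Lemma 2,

$$0\le g_\theta-b\le\min\Big\{1,\frac\rho{\mu_t},\rho\Big\}=\frac\rho\kappa,\qquad|g_\theta-g_{\theta'}|\le\rho\,dK^t\|\theta-\theta'\|_\infty.$$

Hence $(\phi_\theta)$ is $N$-regular for $N=\lceil4\kappa dK^t\rceil$. Since $K\le(2+6G)\kappa$, we have $N\le5\kappa dK^t\le(\Gamma\kappa^2)^t$. As $\log\Gamma\ge1$, it follows that

$$\log N\le t(\log\Gamma+\kappa^2-1)\le t\kappa^2\log\Gamma.$$

Apply Eq. (1) to $b$ and Lemma 1 to $(\phi_\theta)$, each with failure probability $\delta/2$. Because $\rho/\kappa\le1$, with probability at least $1-\delta$,

$$\sup_\theta D(g_\theta)\le4L_r\bar M\sqrt{\frac{d_y\,p\,t\log\Gamma}{m}}+3\sqrt{\frac{\log(2/\delta)}{2m}}.\tag{8}$$

Since $p\le9d^2d_y$, Eq. (7) follows. □

**Remark 3.** If process knowledge fixes some weights at zero before training, the same proof gives Eq. (8) with $p$ replaced by the number of free weights. This lowers the complexity term, but does not compare training errors. Theorem 1 of Alhajeri et al. (2023) is a separate comparison of partially- and fully-connected RNNs, which we do not revisit. Its argument presumes matching training errors and surviving weights, and then uses the fact that deleting a nonzero entry lowers a Frobenius norm.

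## 5. Examples

The derivation in Alhajeri et al. (2023) would yield Eq. (7) with an absolute constant. We show that no proof can do so.

**Proposition 1.** Under Assumptions 1–4, the constant $C$ in Eq. (7) cannot be replaced by

(a) a function of the input and weight bounds alone, even for sigmoid gates; or

(b) a quantity independent of $m$ and of the gate weight bounds, even for fixed dimensions, $t=1$, and one fixed (non-sigmoid) output gate.

**Proof.** In both examples, take $d_h=d_y=1$, sigmoid forget and input gates, $\sigma_y(z)=z$, target zero, and $L(\hat y,y)=\min\{1,(\hat y-y)^2\}$. Let $L_r=2$, $B_x=2$, $B_{W_c}=1$, $B_{U_c}=1/4$, and $B_Z=5$, so that $\bar M\le40(5/4)^t$.

The input sequence is determined by an index $I$, uniform on $\{1,\dots,n\}$ with $n=2m$. Given the training set, let $\xi_i=-1$ if index $i$ occurs in it and $\xi_i=1$ otherwise. At least half of the $\xi_i$ equal $1$.

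The first coordinate of $\mathbf x_j$ is $a_1=\operatorname{artanh}\frac12$ for $j=1$ and $a_2=\operatorname{artanh}\frac14$ afterwards. Put $\tau=\tanh\frac14$, $W_c=(1,0,\dots,0)$, and $Z=1/\tau<5$. Set all other weights except $W_o,U_o$ to zero. Then $f_j=r_j=\frac12$, $c_j=\frac14$, and $\mathbf h_j=\tau o_j$ for $j\ge1$, so $\hat y_t=o_t$.

(a) Let $m=2^t$ and $d_x=n+2$, and let all gate weight bounds be $33$. With $e_I$ the $I$th unit vector of $\mathbb R^n$, choose

$$\mathbf x_1=(a_1,0,e_I),\quad\mathbf x_j=(a_2,1,0)\ \ (j\ge2),\quad W_o=(0,-4,2\xi/\sqrt n),\quad U_o=8/\tau<33.$$

For a sigmoid output gate, $v_j=2o_j-1$ obeys

$$v_1=\xi_I\tanh(n^{-1/2}),\qquad v_j=\tanh(2v_{j-1}).$$

For $v\ge0$, concavity and monotonicity give $\tanh(2v)\ge\min\{3v/2,1/2\}$. Since $3/2>\sqrt2$, for large $t$ we have $v_t=\xi_Iv$ with $v\ge1/2$ independent of $I$. The loss is $(1+\xi_Iv)^2/4$, which is larger by $v$ on unseen indices than on seen ones. Therefore $D(g_\theta)\ge v/2\ge1/4$ for every training set. For fixed $C$ and $\delta$, however, the last two terms of Eq. (7) tend to zero as $t\to\infty$, because $5/4<\sqrt2$.

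(b) Let $t=1$, $d_x=2$, and $\sigma_o(z)=\sin^2z$. Take $\mathbf x_1=(a_1,\alpha_I)$, where $\alpha_1,\dots,\alpha_n\in[0,1]$ are linearly independent over $\mathbb Q$, and take $W_o=(0,w)$ and $U_o=0$. By Kronecker's theorem, the points $(w\alpha_1,\dots,w\alpha_n)$, $w\in\mathbb R$, are dense modulo $\pi$. Hence some $w$ makes the loss $\sin^4(w\alpha_i)$ at most $1/8$ on seen indices and at least $7/8$ on the others. There are finitely many patterns $\xi$, so for each $m$ a single bound $B_{W_o}$ accommodates them all. Thus $D(g_\theta)\ge7/16-1/8>1/4$ for every training set, while for fixed $C$ and $\delta$ the last two terms of Eq. (7) tend to zero as $m\to\infty$. □

**Remark 4.** Read literally, Assumption 6 of Alhajeri et al. (2023) requires $\sigma_o(0)=0$. Example (b) meets this requirement. Example (a) meets it after the change to $\sigma_o(z)=\min\{1,\max\{0,z\}\}$, $W_o=(0,0,(\mathbf 1+\xi)/(2\sqrt n))$, and $U_o=2/\tau$. In that case $o_t=(1+\xi_I)/2$ for $t\ge3$, and $D(g_\theta)\ge1/2$.

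## 6. Conclusion

Under Assumptions 1–4, we derived the LSTM generalization bound of Alhajeri et al. (2023) from Hoeffding's lemma, one subdivision of the parameter cube, and one induction over time. The stated dependence on $L_r$, $d_y$, $t$, $\bar M$, $m$, and $\delta$ is preserved, with constant $12d\sqrt{\log(10d(1+3G))}$. Some dependence on both $d$ and $G$ is unavoidable under these assumptions, although we do not claim that this particular dependence is optimal.
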